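# A Short Proof that Mean-Field Langevin Dynamics Learns Anisotropic Sparse Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda, Oko, Suzuki and Wu showed that the cost of learning a $k$-sparse parity by mean-field Langevin dynamics (MFLD) is governed by the magnitudes of the relevant input coordinates. We give a short proof of their theorem, covering the fast error rate, exact classification, the iteration count and the width. One shifted Gaussian replaces their construction of a parity network. One concentration inequality yields both statistical guarantees. A union bound over sequences of loss derivatives replaces uniform-in-time propagation of chaos. Only classical inequalities are imported, and the iteration count we obtain is independent of the sample size and the dimension. We also show by counterexample that the printed statement needs two corrections.

## 1 Introduction

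The object of this paper is the two-layer network

$$f(z)=\frac1N\sum_{i=1}^N h_{x^{(i)}}(z),\qquad z\in\mathbb R^d,$$

trained by gradient descent with weight decay and Gaussian noise. This algorithm discretizes the *mean-field Langevin dynamics*, and sparse parity is a standard test of its ability to learn features. Suzuki et al. (2023b) analyzed isotropic inputs. Nitanda et al. (2024, Theorem 1) allowed coordinate $j$ to have its own magnitude $s_j$. They bounded the statistical and computational costs in terms of $S=\sum_{j\in I}s_j^{-2}$, where $I$ is the support of the parity. This is the theorem we reprove. Their results on coordinate transforms and kernels are separate and are not treated here.

**Existing proofs.** The original argument builds a parity network from $2(k+1)$ Gaussian components. It then imports a margin argument and two generalization bounds from Suzuki et al. (2023b), and a discrete-time propagation of chaos theorem from Suzuki et al. (2023a), which builds on Chen et al. (2022).

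The last ingredient has since been simplified by Nitanda (2024) and Nitanda et al. (2025). Their bounds are uniform in time and need fewer neurons than ours. They still rest on a logarithmic Sobolev inequality, possibly with a defect, for the joint law of all $N$ neurons, and their discretization error is linear in $d$. The related regression theorem of Mousavi-Hosseini et al. (2024) also has an iteration count linear in $d$. The theorem at hand permits only $\log d$.

### 1.1 Our contributions

- **Finite width by counting.** Neurons interact only through $n$ loss derivatives per step. If these numbers are prescribed, the neurons are independent. Hoeffding's inequality and a union bound handle all prescriptions at once, so we need a convergence argument for only one neuron.
- **One neuron for the margin.** The population minimizer is an explicit exponential tilt of the prior. Its margin is bounded below as soon as a single Gaussian shift is correlated with the label.
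- **One estimate for both statistical claims.** We apply a standard Rademacher bound on one relative entropy ball, with no peeling.

| | output scale $\bar R$ | classification error | samples for zero error | iterations | width |
|---|---|---|---|---|---|
| Nitanda et al. (2024), as printed | $k$ | $k\tilde S(\log\frac1\delta+\log\log n)/n$ | $k^4\tilde S^2$ | $\tilde Sn\log(nd)e^{O(k\tilde S)}$ | $n^2e^{O(k\tilde S)}$ |
| Theorem 1 | $k$ | $k^2S\log(\frac e\delta)/n$ | $k^4S^2$ | $e^{O(kS)}$ | $ne^{O(kS)}$ |
| Theorem 1 | $\sqrt k$ | $kS\log(\frac e\delta)/n$ | $k^2S^2$ | $e^{O(\sqrt kS)}$ | $ne^{O(\sqrt kS)}$ |

*Table 1: Bounds up to constants, with $\tilde S=S\log^2k$ and failure probability $\delta$. Our rows use $\lambda\asymp1/S$. The last two columns give the cost of attaining the error in the third.*

**Two corrections.** At $\bar R=k$, the proposition from which the original theorem is derived gives the prefactor $k^2$ in the error bound, whereas $k$ is printed. We prove $k^2$ at $\bar R=k$, and we recover all the printed rates at $\bar R=\sqrt k$. Second, if the *finite* network is to have exactly zero error, its width must in general grow with $d$. Section 5 shows that both corrections are forced. The proof of the theorem does not use that section.

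## 2 Problem setting

**Anisotropic parity.** Let $s_j>0$ with $\sum_{j=1}^ds_j^2=1$, and let $I\subset\{1,\dots,d\}$ have size $k$. The input $Z$ is uniform on $\prod_j\{\pm s_j\}$ and its label is $Y=y(Z)=\prod_{j\in I}\operatorname{sign}Z_j$. Thus $\|Z\|=1$ and $S\ge k$. We observe $n$ independent copies $(z^{(j)},y_j)$.

**Mean-field network.** For $x=(x_1,x_2,x_3)\in\mathbb R^{d+1+1}$ and a probability measure $\mu$, set

$$h_x(z)=\tfrac{\bar R}{3}\big[\tanh(\langle x_1,z\rangle+x_2)+2\tanh x_3\big],\qquad f_\mu=\int h_x\,\mu(dx).$$

As a function of $x$, the neuron, its gradient and its Hessian have norm at most $\bar R$. With $\ell(u)=\log(1+e^{-u})$, define

$$L(\mu)=\frac1n\sum_j\ell\big(y_jf_\mu(z^{(j)})\big),\qquad \bar L(\mu)=\mathbb E\,\ell(Yf_\mu(Z)).$$

The regularized risks are $\mathcal L=L+\lambda\,\mathrm{KL}(\cdot\|\nu)$ and $\bar{\mathcal L}=\bar L+\lambda\,\mathrm{KL}(\cdot\|\nu)$, where $\nu=N(0,\sigma^2\mathrm{Id})$. In the original notation $\sigma^2=1/(2\lambda_1)$. The minimizer of $\mathcal L$ is $\mu_{[\lambda]}$.

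Throughout, $\lambda\le1\le\bar R$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, uniformly on compact subsets of $(0,\infty)$.

**Classical inequalities.** The proof uses the following facts, together with (2) below. Here $\phi$ is bounded and the $\varepsilon_j$ are independent uniform signs.

- *Donsker–Varadhan:* $\int\phi\,d\mu\le\mathrm{KL}(\mu\|\rho)+\log\int e^\phi d\rho$.
- *Pinsker:* $|\int\phi\,d(\mu-\rho)|\le\|\phi\|_\infty\sqrt{2\,\mathrm{KL}(\mu\|\rho)}$.
- *Symmetrization and contraction:* over any fixed class of measures, $\mathbb E\sup_\mu(\bar L-L)(\mu)\le2\,\mathbb E\sup_\mu\frac1n\sum_j\varepsilon_jf_\mu(z^{(j)})$.
- *McDiarmid, including Hoeffding:* if a function $W$ of $n$ independent variables changes by at most $B$ when one is replaced, then $P(W>\mathbb EW+B\sqrt{nr/2})\le e^{-r}$.

## 3 Mean-field Langevin dynamics

For $a\in[0,1]^n$ define

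$$V_a(x)=-\frac1n\sum_ja_jy_jh_x(z^{(j)}),\qquad A(\mu)_j=-\ell'\big(y_jf_\mu(z^{(j)})\big)\in(0,1).$$

The first variation of $L$ at $\mu$ is $V_{A(\mu)}$. Put $\kappa=\lambda/\sigma^2$. The discretized MFLD is

$$X^i_{\tau+1}=(1-\eta\kappa)X^i_\tau-\eta\nabla V_{a_\tau}(X^i_\tau)+\sqrt{2\lambda\eta}\,\xi^i_\tau,\qquad i\le N,\ 0\le\tau<T,\tag{1}$$

where the $\xi^i_\tau$ are independent standard Gaussians and $a_\tau=A(\frac1N\sum_i\delta_{X^i_\tau})$. We assume $\eta\kappa\le1/2$ and $\eta\bar R^2\le1$.

The step size changes the effective temperature slightly, so we set

$$\lambda'=\frac{\lambda}{1-\eta\kappa/2}\in[\lambda,2\lambda],\qquad \nu'=N\big(0,\tfrac{\lambda'}\kappa\mathrm{Id}\big),\qquad \mathcal L'=L+\lambda'\,\mathrm{KL}(\cdot\|\nu').$$

The original theorem does not prescribe an initialization. We draw the $X_0^i$ independently from $\nu'$.

### 3.1 Logarithmic Sobolev inequality

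The Gaussian logarithmic Sobolev inequality and the perturbation lemma of Holley and Stroock (1987) state that, for $p\propto e^{-U}N(0,v\,\mathrm{Id})$ with $U$ bounded,

$$\mathrm{KL}(\rho\|p)\le\frac v2\,e^{\sup U-\inf U}\int\Big\|\nabla\log\frac\rho p\Big\|^2d\rho.\tag{2}$$

We apply this only to the law of one neuron.

### 3.2 Quantitative analysis through schedules

A *schedule* is any sequence $a=(a_\tau)_{\tau<T}\in[0,1]^{nT}$. Fix the training data. Let $X^i_\tau(a)$ solve (1) with the schedule $a$ prescribed, using the same initial points and noise for all schedules. For each fixed $a$, these neurons are independent with a common law $\mu^a_\tau$.

Call $a$ *consistent* if $\|a_\tau-A(\mu_\tau^a)\|_\infty\le\sqrt\eta$ for all $\tau<T$.

**Proposition 1.** *Let $\alpha=\kappa e^{-2\bar R/\lambda}$. Every consistent schedule satisfies*

$$\mathcal L'(\mu_T^a)-\inf\mathcal L'\le e^{-\alpha\eta T}+C\bar R^4\eta/\alpha.$$

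This is a robust form of the one-particle argument of Nitanda et al. (2022) and Chizat (2022), with the interpolation of Vempala and Wibisono (2019). Integrating the Gaussian part exactly to avoid dependence on $d$ is an idea of Freund et al. (2021); see also Huang et al. (2024). The temperature $\lambda'$ lets us use it without changing the algorithm.

Call an input $z$ *bad* if, for some schedule $a$ and some $\tau\le T$,

$$\Big|\frac1N\sum_ih_{X^i_\tau(a)}(z)-f_{\mu^a_\tau}(z)\Big|>\sqrt\eta.\tag{3}$$

**Proposition 2.** *For each input $z$, with probability taken over the initialization and noise,*

$$P(z\text{ is bad})\le2(T+1)\big(5\bar R\,2^T/\sqrt\eta\big)^{nT}\exp\big(-N\eta/(8\bar R^2)\big).$$

The crude stability factor $2^T$ affects the required width only through its logarithm. This is why no estimate uniform in time is needed. Counting possible histories in this way is analogous to the description-length method in adaptive data analysis (Dwork et al., 2015).

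## 4 Main result: learning anisotropic parities

For the next two propositions assume $\bar R\ge\sqrt k$ and $\lambda\le c/S$, with $c$ small enough. Write $\mathrm{err}_\gamma(\mu)=P(Yf_\mu(Z)\le\gamma)$.

**Proposition 3.** *There are a constant $\gamma>0$ and a deterministic measure $\mu^\circ$, with $\log(d\mu^\circ/d\nu)$ bounded, such that $y(z)f_{\mu^\circ}(z)$ has the same value $m\ge2\gamma$ at every input. For all $\mu$,*

$$\bar{\mathcal L}(\mu)-\bar{\mathcal L}(\mu^\circ)\ge c\,\mathrm{err}_\gamma(\mu)+\lambda\,\mathrm{KL}(\mu\|\mu^\circ).\tag{4}$$

We retain the sign-flip symmetry of Suzuki et al. (2023b) and the shift direction $(1/s_j)_{j\in I}$ of Nitanda et al. (2024). The scale $\sqrt k$ reflects the classical correlation of order $k^{-1/2}$ between majority and parity (O'Donnell, 2014).

**Proposition 4.** *Let $r\ge1$ and $\epsilon^*=\lambda\gamma^2/(12\bar R^2)$. With probability at least $1-e^{-r}$, every $\mu$ with $\mathcal L(\mu)\le\inf\mathcal L+\epsilon^*$ satisfies*

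$$\mathrm{err}_\gamma(\mu)\le\frac{C\bar R^2r}{n\lambda},\qquad\text{and}\qquad \mathrm{err}_\gamma(\mu)=0\ \text{ if }\ n\ge\frac{C\bar R^4r}{\lambda^2}.$$

Localization at the regularized population minimizer follows Sridharan et al. (2008) and Suzuki et al. (2023b). The Rademacher bound for an entropy ball appears in Chen et al. (2020). Replacing peeling by convexity is a device of van de Geer (see Bühlmann and van de Geer, 2011).

The tolerance $\epsilon^*$ does not shrink with $n$. This keeps $T$, and hence the number of schedules, under control.

**Theorem 1.** *Let $\bar R\ge\sqrt k$, $0<\lambda\le c/S$ and $r\ge1$. With probability at least $1-e^{-r}$, the network $f=f_{\mu_{[\lambda]}}$ satisfies*

1. $P(Yf(Z)\le0)\le C\bar R^2r/(n\lambda)$;
2. $P(Yf(Z)\le0)=0$ *if* $n\ge C\bar R^4r/\lambda^2$.

*Moreover, there are a step size $\eta$ and an iteration count $T\le e^{C\bar R/\lambda}$, independent of $n,d,r$, with the following property. With probability at least $1-e^{-r}$, the network returned by (1) satisfies claim 1 if $N\ge ne^{C\bar R/\lambda}$, and claim 2 if $N\ge\max(n,d)e^{C\bar R/\lambda}$.*

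The original choice $\lambda\asymp1/(S\log^2k)$ is allowed. Taking $r=\log(e/\delta)$ gives the error rates in Table 1. Taking $r=n\lambda^2/(C\bar R^4)$ gives the exponentially small failure probability for exact classification.

*Proof.* Proposition 4 gives the claims for $\mu_{[\lambda]}$. For the algorithm we may assume $r\le n$, since otherwise there is nothing to prove. Choose

$$\eta=c\,\alpha\lambda/\bar R^6\le\gamma^2,\qquad T=\big\lceil(\alpha\eta)^{-1}\log(2/\epsilon^*)\big\rceil .$$

The bound in Proposition 1 is then at most $\epsilon^*$, and $T$ and $1/\eta$ are at most $e^{C\bar R/\lambda}$.

Let $u=n+2$ for claim 1 and $u=\max(n,d)+2$ for claim 2. By Proposition 2, at the stated width each input is bad with probability at most $e^{-2u}$. A union bound and Markov's inequality show that, with probability at least $1-2e^{-u}$, no training input is bad and $P_Z(Z\text{ is bad})\le e^{-u}$.

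On this event, the schedule $a$ actually generated by the algorithm is consistent, because $\ell'$ is 1-Lipschitz. Hence $\mu^a_T$ minimizes $\mathcal L'$ up to $\epsilon^*$. By (3) and $\sqrt\eta\le\gamma$, the returned network satisfies

$$P(Yf(Z)\le0)\le\mathrm{err}_\gamma(\mu_T^a)+P_Z(Z\text{ is bad}).$$

Bound the first term by Proposition 4 with parameters $(\lambda',\nu',r+1)$. That proposition holds for all approximate minimizers simultaneously, so it covers the random measure $\mu_T^a$. The second term is at most $1/n$. It vanishes if $u\ge d$, since every input has mass $2^{-d}>e^{-u}$. The total failure probability is at most $e^{-r-1}+2e^{-u}\le e^{-r}$. ∎

## 5 Lower bounds: why the corrections are needed

**Proposition 5.**

*(a) Take $\bar R=k$ and $\lambda=c/(S\log^2k)$ for any fixed $c>0$. There are instances with $k\to\infty$, $n=k^{5/4}S$ and $\log\log n=O(\log k)$ on which, with probability tending to one, $P(Yf_{\mu_{[\lambda]}}(Z)<0)$ exceeds a positive constant.*

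*(b) Fix $N,\bar R,\lambda,k$ and $(s_j)_{j\in I}$ with $\sum_{j\in I}s_j^2<1$. Give the other coordinates equal magnitudes and let $d\to\infty$. The probability that the output of (1) classifies every input correctly tends to zero, uniformly in $n$, $T$ and admissible $\eta$.*

In (a), the printed error bound at $\delta=1/2$ would be $O(k^{-1/4}\log^3k)$, which tends to zero. The discrepancy is immaterial for fixed $k$.

## 6 Conclusion

The guarantee for anisotropic parity follows from one correlated neuron, one localized deviation bound, and a convergence argument for one particle. The passage to finite width uses only that the neurons communicate through finitely many bounded numbers. The price is a width bound that grows with $n$ and $T$. It would be interesting to reduce this dependence by counting only the consistent schedules.

---

# Appendix

## A Proofs of Propositions 1 and 2

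**Proof of Proposition 1.** Define $\Delta\in[\eta,2\eta]$ by $e^{-\kappa\Delta}=1-\eta\kappa$. Starting from $X_0\sim\nu'$, let

$$dX_t=-\big[\nabla V_{a_\tau}(X_{\tau\Delta})+\kappa X_t\big]dt+\sqrt{2\lambda'}\,dW_t,\qquad t\in[\tau\Delta,(\tau+1)\Delta].$$

Solving this linear equation over one step gives exactly (1), since $\lambda'(1-e^{-2\kappa\Delta})/\kappa=2\lambda\eta$. So $\rho_t=\mathrm{Law}(X_t)$ satisfies $\rho_{\tau\Delta}=\mu^a_\tau$.

*The drift error.* Write $X_t=G_t+D_t$, where $G$ is the stationary Ornstein–Uhlenbeck process with $G_0=X_0$ and the same noise. Since $\|\nabla V_{a_\tau}\|\le\bar R$, we have $\kappa\|D_t\|\le\bar R$ and $\|\dot D_t\|\le2\bar R$. Within a step, for any unit vector $v$,

$$\|\langle v,X_t-X_{\tau\Delta}\rangle\|_{L^2}\le\sqrt{2\lambda'\Delta}+2\bar R\Delta\le C\sqrt\eta.$$

Both $h_x(z)$ and $\nabla_xh_x(z)$ are $\bar R$-Lipschitz functions of two such projections of $x$. Each therefore moves by at most $C\bar R\sqrt\eta$ in $L^2$. Consistency gives $\|a_\tau-A(\rho_t)\|_\infty\le C\bar R\sqrt\eta$, and hence

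$$e_t:=\nabla V_{a_\tau}(X_{\tau\Delta})-\nabla V_{A(\rho_t)}(X_t)\qquad\text{satisfies}\qquad\mathbb E\|e_t\|^2\le C\bar R^4\eta.$$

*Dissipation.* Let $p_t\propto e^{-V_{A(\rho_t)}/\lambda'}\nu'$ and $u_t=\lambda'\nabla\log(\rho_t/p_t)$. Within each step $\rho_t$ is a Gaussian convolution of a law with Gaussian tails, and it solves

$$\partial_t\rho_t=\nabla\cdot\big(\rho_t\,(u_t+\mathbb E[e_t\mid X_t=\cdot\,])\big).$$

As $u_t$ is the gradient of the first variation of $\mathcal L'$, integration by parts gives

$$\frac d{dt}\mathcal L'(\rho_t)=-\mathbb E\langle u_t(X_t),u_t(X_t)+e_t\rangle\le-\tfrac12\mathbb E\|u_t(X_t)\|^2+C\bar R^4\eta.$$

By (2), $\frac12\mathbb E\|u_t(X_t)\|^2\ge\alpha\lambda'\,\mathrm{KL}(\rho_t\|p_t)$. Convexity gives $L(\rho_t)-L(\mu)\le\int V_{A(\rho_t)}\,d(\rho_t-\mu)$ for every $\mu$, so

$$\mathcal L'(\rho_t)-\mathcal L'(\mu)\le\lambda'\,\mathrm{KL}(\rho_t\|p_t)-\lambda'\,\mathrm{KL}(\mu\|p_t)\le\lambda'\,\mathrm{KL}(\rho_t\|p_t).\tag{5}$$

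Thus $E(t)=\mathcal L'(\rho_t)-\inf\mathcal L'$ obeys $\dot E\le-\alpha E+C\bar R^4\eta$. Also $E(0)\le\log2$, because $f_{\nu'}=0$. Integrate up to time $T\Delta\ge T\eta$. ∎

**Proof of Proposition 2.** For two schedules $a,b$, let $d_\tau=\|X^i_\tau(a)-X^i_\tau(b)\|$. The noise cancels in (1), and $\eta\bar R\le1$, so

$$d_{\tau+1}\le2d_\tau+\|a-b\|_\infty,\qquad\text{whence}\qquad d_\tau\le2^T\|a-b\|_\infty.$$

The left side of (3) is therefore $2\bar R\,2^T$-Lipschitz in $a$. Cover $[0,1]^{nT}$ by a grid of mesh $\sqrt\eta/(4\bar R\,2^T)$ with at most $(5\bar R\,2^T/\sqrt\eta)^{nT}$ points.

If $z$ is bad, the left side of (3) exceeds $\sqrt\eta/2$ at some grid point and time. For a fixed grid point and time, Hoeffding's inequality bounds this probability by $2e^{-N\eta/(8\bar R^2)}$. Take the union bound. ∎

## B Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Put

$$g(x)=\mathbb E[Yh_x(Z)],\qquad\Lambda(\theta)=\log\int e^{\theta g}d\nu.$$

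Since $0<-\ell'<1$, the intermediate value theorem gives $\theta\in(0,1/\lambda)$ with $\lambda\theta=-\ell'(\Lambda'(\theta))$. Define

$$\mu^\circ=e^{\theta g-\Lambda(\theta)}\nu,\qquad m=\Lambda'(\theta)=\int g\,d\mu^\circ.$$

*The margin is constant.* For a diagonal sign matrix $D$, set $\chi=\prod_{j\in I}D_{jj}$ and $x^D=\chi\cdot(Dx_1,x_2,x_3)$. Then $y(Dz)h_{x^D}(Dz)=y(z)h_x(z)$. The orthogonal map $x\mapsto x^D$ thus preserves $\nu$, $g$ and $\mu^\circ$. Sign matrices act transitively on the inputs, so $yf_{\mu^\circ}$ is constant and equals its mean $m$.

*One correlated neuron.* Say $I=\{1,\dots,k\}$, and write $\varepsilon_j=\operatorname{sign}Z_j$. Let $\nu_b$ be the translate of $\nu$ whose mean has $x_1=(s_1^{-1},\dots,s_k^{-1},0,\dots,0)$, $x_2=b$ and $x_3=0$. Under $\nu_b$ the preactivation is $b+\sum_{j\le k}\varepsilon_j$ plus independent $N(0,2\sigma^2)$ noise. Averaging over $\varepsilon_1$ and this noise gives

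$$\int g\,d\nu_b=\frac{2\bar R}3q(b),\qquad q(b)=\mathbb E\big[\varepsilon_2\cdots\varepsilon_k\,p(b+\varepsilon_2+\dots+\varepsilon_k)\big],$$

where $p$ is the convolution of the probability densities $\frac12\operatorname{sech}^2$, $\frac12\mathbf 1_{[-1,1]}$ and $N(0,2\sigma^2)$. Because $\mathbb E[\varepsilon_je^{-i\pi\varepsilon_j/2}]=-i$,

$$\Big|\int q(b)e^{i\pi b/2}db\Big|=\Big|\int p(b)e^{i\pi b/2}db\Big|=\frac{\pi e^{-\sigma^2\pi^2/4}}{2\sinh(\pi^2/4)}=:c_0.$$

On the other hand, $|q|$ is dominated by a centered density of variance $k+O(1)$. Chebyshev's inequality gives $\int_{|b|\le C\sqrt k}|q|\ge c_0/2$, so $|q(b)|\ge c/\sqrt k$ for some $|b|\le C\sqrt k$. Since $g$ is odd and $\bar R\ge\sqrt k$, either $\nu_b$ or its reflection is a measure $\mu^*$ with

$$\int g\,d\mu^*\ge c_1,\qquad\mathrm{KL}(\mu^*\|\nu)=\frac{S+b^2}{2\sigma^2}\le C_1S.$$

*The margin is positive.* Convexity of $\Lambda$ and Donsker–Varadhan give $m\ge\Lambda(\theta)/\theta\ge c_1-C_1S/\theta$. If $m\le1$, then $\lambda\theta=1/(1+e^m)\ge1/4$, so $m\ge c_1-4C_1S\lambda\ge c_1/2$. Take $2\gamma=\min(1,c_1/2)$.

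*Growth of the risk.* We have $\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu\|\mu^\circ)+\theta\,\mathbb E[Yf_\mu]-\Lambda(\theta)$ and $\lambda\theta=-\ell'(m)$. Therefore

$$\bar{\mathcal L}(\mu)-\bar{\mathcal L}(\mu^\circ)=\mathbb E\big[\ell(Yf_\mu)-\ell(m)-\ell'(m)(Yf_\mu-m)\big]+\lambda\,\mathrm{KL}(\mu\|\mu^\circ).$$

The bracket is nonnegative. When $Yf_\mu\le\gamma$, it is at least $\int_\gamma^{2\gamma}(u-\gamma)\ell''(u)\,du>0$. This proves (4). ∎

**Proof of Proposition 4.** Set

$$K=\max\Big\{\frac{\gamma^2}{4\bar R^2},\ \frac{225\bar R^2r}{n\lambda^2}\Big\},\qquad\mathcal B=\{\mu:\mathrm{KL}(\mu\|\mu^\circ)\le K\},\qquad W=\sup_{\mathcal B}(\bar L-L).$$

For $\phi(x)=\frac1n\sum_j\varepsilon_jh_x(z^{(j)})$ we have $\mathbb E_\varepsilon e^{\beta\phi(x)}\le e^{\beta^2\bar R^2/(2n)}$. Symmetrization and contraction, followed by Donsker–Varadhan and Jensen, yield

$$\mathbb EW\le2\inf_{\beta>0}\Big(\frac K\beta+\frac{\beta\bar R^2}{2n}\Big)=2\bar R\sqrt{2K/n}.$$

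By Pinsker, every $\mu\in\mathcal B$ satisfies

$$|yf_\mu-m|\le\bar R\sqrt{2K}\quad\text{at every input}.\tag{6}$$

Replacing one sample thus changes $W$ by at most $2\bar R\sqrt{2K}/n$. By McDiarmid, with probability at least $1-e^{-r}$,

$$W\le5\bar R\sqrt{Kr/n}\le\lambda K/3.$$

Work on this event. Let $\mathcal C=\{\mu:\mathcal L(\mu)\le\mathcal L(\mu^\circ)+\epsilon^*\}$, which contains every measure in the statement. The constant margin gives $\mathcal L(\mu^\circ)=\bar{\mathcal L}(\mu^\circ)$, and $\epsilon^*\le\lambda K/3$. For $\mu\in\mathcal C\cap\mathcal B$, inequality (4) then gives

$$c\,\mathrm{err}_\gamma(\mu)+\lambda\,\mathrm{KL}(\mu\|\mu^\circ)\le W+\epsilon^*\le2\lambda K/3.\tag{7}$$

The set $\mathcal C$ is convex and contains $\mu^\circ$, and $\mathrm{KL}(\cdot\|\mu^\circ)$ is finite and continuous along its segments. By (7) this function never equals $K$ on $\mathcal C$. Hence $\mathcal C\subset\mathcal B$.

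If $n\ge900\bar R^4r/(\gamma\lambda)^2$, then $K=\gamma^2/(4\bar R^2)$, and (6) gives $\mathrm{err}_\gamma(\mu)=0$. Otherwise $K=225\bar R^2r/(n\lambda^2)$, and (7) gives the stated rate. ∎

This completes the proof of Theorem 1.

## C Lower bounds

**Proof of Proposition 5(a).** We construct an instance on which the minimizer memorizes the sample through the irrelevant coordinates.

Take $n=2^{k^2}$, $S=nk^{-5/4}$ and $d=k+n^5$. The relevant coordinates have magnitude $s=\sqrt{k/S}$. The others have magnitude $\varrho n^{-5/2}$, where $\varrho^2=1-ks^2\to1$. For large $k$ we have $k\le n\lambda=n^{o(1)}$ and $e^{k}=n^{o(1)}$. Write

$$z^{(i)}=(s\varepsilon^{(i)},v_i),\qquad x=(w,x',b,x_3),\qquad u_\varepsilon=s\langle w,\varepsilon\rangle+b.$$

Two events hold with probability tending to one.

- By Hoeffding, deleting at most $n^{0.6}$ samples leaves a set $J$ in which all patterns $\varepsilon\in\{\pm1\}^k$ occur equally often.
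- The Gram matrix of the $v_i$ is within $1/n$ of $\varrho^2\mathrm{Id}$, since its expected squared Frobenius distance is at most $n^{-3}$. Polar decomposition then gives orthonormal vectors $e_i$ with the same span and $\|v_i-\varrho e_i\|\le2/n$.

Put $\xi_i=\langle x',e_i\rangle$ and $e_*=\sum_iy_ie_i$. Then $y_i\langle v_i,e_*\rangle\ge1/2$ for every $i$.

*Step 1: the sample weights are small and nearly equal.* Let $\Phi_a=-V_a/\lambda$, let $H$ be the binary entropy, and let $a\in[0,1]^n$ maximize

$$\mathcal D(a)=\frac1{n\lambda}\sum_iH(a_i)-\log\int e^{\Phi_a}d\nu.$$

Stationarity says that $a=A(\mu)$ for $\mu\propto e^{\Phi_a}\nu$. The computation in (5) then shows that $\mu=\mu_{[\lambda]}$.

Define $\Phi^0_a$ and $\mathcal D^0$ by summing only over $J$ and replacing $v_i$ by $\varrho e_i$. For any weights, both potentials are bounded by $n$. Their Gibbs measures therefore satisfy $\mathbb E\|\xi\|^2\le Cn$ and give mass at most $e^{-n}$ to $\{\|\xi\|^2>Cn\}$. Off that set the potentials differ by $O(n^{0.6})$, so $\|\mathcal D-\mathcal D^0\|_\infty=O(n^{0.6})$.

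The function $\mathcal D^0$ is $4/(n\lambda)$-strongly concave on $[0,1]^J$. Sign flips and permutations within a pattern preserve it and act transitively on $J$. Let $\bar a$ be the mean of $a$ over $J$, also viewed as a constant vector. Averaging over the symmetries gives

$$\frac2{n\lambda}\sum_{J}(a_i-\bar a)^2\le\mathcal D^0(\bar a)-\mathcal D^0(a)\le O(n^{0.6}).$$

Set $\beta_i=ka_i/(3n\lambda)$ and $\beta=k\bar a/(3n\lambda)$. Then

$$\sum_J|\beta_i-\beta|\le n^{0.81},\qquad\Phi_a=\Phi^0_{\bar a}+O(n^{0.81})\ \text{ on }\{\|\xi\|^2\le Cn\}.\tag{8}$$

Since $a_i\ge1/(1+e^k)$, we have $\beta\ge n^{-o(1)}$. Translating $\nu$ by $C(\log k/k)e_*$ gives every sample margin at least $\log k$, so $\inf\mathcal L\le1/k+Cn\lambda\log^2k/k^2$. As $-\ell'\le\ell$, we have $\bar a\le2\inf\mathcal L$. Hence $\beta\le C\log^2k/k$.

*Step 2: the relevant weights stay small.* With $\zeta\sim N(0,\sigma^2)$, define

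$$\Gamma_\pm(u)=\tfrac12\Big[\log\mathbb Ee^{\beta\tanh(u+\varrho\zeta)}\pm\log\mathbb Ee^{-\beta\tanh(u+\varrho\zeta)}\Big].$$

The $x_3$ terms cancel in $\Phi^0_{\bar a}$. Integrating out $\xi$ shows that, under its Gibbs measure, $(w,b)$ has density relative to the prior proportional to

$$\exp\big(|J|\,\mathbb E_\varepsilon[\Gamma_+(u_\varepsilon)+y(\varepsilon)\Gamma_-(u_\varepsilon)]\big).$$

We have $\Gamma_+=\frac12\log\mathbb E\cosh\beta(U-U')\asymp\beta^2\operatorname{Var}U$, where $U,U'$ are independent copies of $\tanh(u+\varrho\zeta)$. So $\Gamma_+$ has a maximum $M\asymp\beta^2$ at a bounded point $b_*$, and $\Gamma_+(u)\le M/2$ for $|u|\ge C$.

The first four derivatives of $\Gamma_-$ are $O(\beta e^{-|u|})$, so the Fourier transform of $\Gamma_-''$ is $O(\beta/(1+\omega^2))$. Fourier inversion and the AM–GM inequality give

$$|\mathbb E_\varepsilon\, y\Gamma_-(u_\varepsilon)|\le C\beta\int\frac{\prod_j|\sin\omega sw_j|}{\omega^2(1+\omega^2)}d\omega\le\frac{C\beta}k\sum_js^2w_j^2\int\frac{|\sin\omega sw_j|^{k-2}}{1+\omega^2}d\omega\le\frac{C\beta s^2\|w\|^2}{k^{3/2}}.$$

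The last step uses that $|\sin|^{k-2}$ has average $O(k^{-1/2})$ on every interval $[0,t]$. Since $ns^2=k^{9/4}$, the contribution of $\Gamma_-$ to the exponent is $o(1)\|w\|^2$.

The region $\|w\|,|b-b_*|\le1/n$ shows that the normalizer is at least $\exp(|J|M-n^{o(1)})$. The region $\|w\|>n^{0.42}$ has weight at most $\exp(|J|M-cn^{0.84})$. The rest of the region $|b|>C+1$ has weight at most $\exp(|J|M/2+n^{0.84})$. Now $|J|M=n^{1-o(1)}$, so (8) shows that

$$\Omega=\{\|w\|\le n^{0.42},\ |b|\le C,\ \|\xi\|^2\le Cn\}\quad\text{satisfies}\quad\mu_{[\lambda]}(\Omega^c)\le e^{-cn^{0.84}}.$$

*Step 3: noise dominates the prediction.* Write $f=f_{\mu_{[\lambda]}}$. Partition the inputs into faces $F$ on which only the first 32 relevant coordinates vary. The sum $\sum_Fyf$ is, up to sign, a mixed difference of order 32. Step 2 therefore gives

$$\Big|\sum_{z\in F}y(z)f(z)\Big|\le Ck\big[(sn^{0.42})^{32}+\mu_{[\lambda]}(\Omega^c)\big]=o(n^{-5/2}).\tag{9}$$

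For a test input $(s\varepsilon,v)$, put $p_i=\langle v,e_i\rangle$ and $\psi(u)=\mathbb E\tanh(u+\varrho\zeta)$. The part of $x'$ orthogonal to the $e_i$ remains an independent Gaussian under $\mu_{[\lambda]}$. Taylor expansion gives, for some function $f_0$,

$$f(s\varepsilon,v)=f_0(\varepsilon)+\langle\vartheta,p\rangle+O(kn\|p\|^2),\qquad\vartheta=\tfrac k3\,\mathbb E_{\mu_{[\lambda]}}[\xi\,\psi'(u_\varepsilon)].$$

Gaussian integration by parts in the direction $e_*$ yields

$$\sum_iy_i\vartheta_i=\frac{k\sigma^2}3\,\mathbb E_{\mu_{[\lambda]}}\Big[\psi'(u_\varepsilon)\sum_i\beta_i\,y_i\langle v_i,e_*\rangle\tanh'\big(u_{\varepsilon^{(i)}}+\langle x',v_i\rangle\big)\Big].$$

All terms are nonnegative. On $\Omega$, $u_\varepsilon$ is bounded, as are at least half of the preactivations indexed by $J$. By (8) the sum is at least $n^{1-o(1)}$, so $\|\vartheta\|\ge1$.

For fixed $\varepsilon$, the variable $\langle\vartheta,p\rangle$ is thus a Rademacher sum with variance at least $\varrho^2n^{-5}$. The Taylor remainder has mean $O(kn^{-3})$. Paley–Zygmund and symmetry give $P(|f(Z)|\ge cn^{-5/2})\ge c$. By (9), every face containing such an input also contains one with $yf<0$. The error is at least $2^{-32}c$. ∎

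**Proof of Proposition 5(b).** Unrolling (1) gives $X_T^i=G^i+D^i$, where the $G^i$ are independent with law $\nu'$ and $\|D^i\|\le\bar R/\kappa$. For $j\notin I$ choose $z_j=s_j\operatorname{sign}(\sum_iG^i_j)$. By the law of large numbers, $\sum_{j\notin I}G^i_jz_j$ is positive and of order $\sqrt{d/N}$ for each $i$. All other contributions to the preactivations are bounded in probability.

Consequently, for all $2^k$ choices of $z_I$,

$$f(z_I,\pm z_{I^c})=\frac{\bar R}3\Big(\pm1+\frac2N\sum_i\tanh x^i_3\Big)+o_P(1),$$

where $x_3^i$ is the last coordinate of $X_T^i$. For one choice of sign the bracket has modulus at least 1. The prediction is then independent of $z_I$, while the label is not. ∎
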